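# Continuing Reinforcement Learning with Function Approximation for Omega-Regular Objectives: An Exact Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemi et al. (2026) showed that absolute liveness ω-regular specifications can be learned without resets in finite communicating Markov decision processes. They named function approximation as the next step. We determine exactly for which specifications that step is possible.

The answer depends on the features that describe the transition kernel, and on whether the specification contains a copy of $\mathsf{FG}\,a$ or of $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$. Both conditions can be checked in polynomial time on a deterministic parity automaton. With soft state aggregation, every absolute liveness specification is learnable. With linear features, or features computed by an unknown analytic network, the learnable specifications are those with no copy of the second formula. With ReLU features, they are those with no copy of the first. For fairness specifications, these three classes are the reactivity, simple reactivity and recurrence levels of the Manna–Pnueli hierarchy. Our learners reach exact optimality from one run and need no margin or lower bound on probabilities. Beyond the boundaries, every learner can be made to output only strategies of satisfaction probability zero when the optimum is one, even if it has a simulator.

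## 1 Introduction

In a continuing task, a reinforcement learning (RL) agent has one infinite run in which to learn. Kazemi et al. (2026) proposed *absolute liveness* specifications for this setting. These are the nonempty languages that are closed under adding a finite prefix, so an early mistake is never final. They translate such a specification into an average-reward objective and prove convergence in finite communicating Markov decision processes (MDPs). Their closing question is how to carry this approach over to function approximation. This paper identifies the specifications for which any method can keep the guarantee.

### 1.1 Why Is Function Approximation Different Here?

A policy that errs once in a million steps loses almost no average reward, but it violates $\mathsf{FG}\,a$ with probability one. In a finite MDP this is harmless for convergence, since there are finitely many positional policies to choose from. With real-valued parameters, the learner may face a continuum of candidates of which only one is correct. A second difficulty is that an infinite state space can offer risks that are arbitrarily small but never zero. An optimal agent may have to take infinitely many of them while keeping their sum finite.

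### 1.2 Two Patterns

We show that two patterns in the specification decide whether these difficulties can be overcome. A *co-Büchi pattern* is a copy of $\mathsf{FG}\,a$ in which letters are replaced by finite words. A *Rabin pattern* is such a copy of $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$. Definition 3.1 makes this precise.

We consider two guarantees. A specification is *learnable* if the strategies output by the learner are eventually optimal. It has a *universal strategy* if one strategy is optimal in all environments of the class. In the second case, the very run on which the agent learns satisfies the specification.

### 1.3 Contributions

Our main result (Theorem 7.4) is the following classification of absolute liveness ω-regular specifications in communicating MDPs. Each condition is necessary and sufficient.

| Features | Learnable | Universal strategy |
|---|---|---|
| Soft state aggregation | always | no Rabin pattern |
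| Linear, or analytic with unknown weights | no Rabin pattern | no Rabin pattern |
| ReLU, or no assumption on the kernel | no co-Büchi pattern | no co-Büchi pattern |

For example, $\mathsf{GF}\,a\to\mathsf{GF}\,b$ is learnable when the features come from a tanh network of any size. It is not learnable when they involve a single ReLU unit. The formula $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$ is not learnable even with four known linear features.

The proof has four parts.

1. We characterize both patterns by cycles of a parity automaton (Lemma 3.2).
2. We give a model-free universal strategy for linear and analytic features. It estimates no probabilities or values (Theorem 5.4).
3. We give a learner for soft state aggregation that rations risk by visit counts (Theorem 6.5). It succeeds in MDPs where no translation to a finite reward machine can (Proposition 7.3).
4. We prove the matching impossibility results (Theorems 7.1 and 7.2).

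As in the work of Kazemi et al., the guarantees are asymptotic. We assume that the features represent the kernel exactly, and we make no claim of sample efficiency.

### 1.4 Organization

Section 2 fixes the setting, and Section 3 studies the two patterns. Sections 4–6 give the positive results, from the weakest assumption on the features to the strongest. Section 7 proves the negative results and the classification. Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 The Environment: MDPs on General State Spaces

**Definition 2.1 (MDP).** An MDP is a tuple $\mathcal M=(S,\iota,A,T,\ell)$, where

- $S$ is a standard Borel space with initial distribution $\iota$;
- $A$ is a finite set of actions;
- $T(s,a)$ is a Borel probability kernel on $S$; and
- $\ell:S\to\Sigma$ is a Borel labeling into a finite alphabet.

*Strategies.* A strategy $\sigma$ chooses each action as a Borel function of the history and a random seed. We write $\Pr^\sigma$ and $\Pr^\sigma_s$ for the laws of the run from $\iota$ and from $s$. The *trace* of a run is $\ell(s_0)\ell(s_1)\cdots$. The strategy $\mathrm{unif}$ chooses actions uniformly at random, and $P$ is its one-step kernel. Every event $E$ determined by the first $n$ steps satisfies
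$$\Pr{}^\sigma_s(E)\le |A|^n\Pr{}^{\mathrm{unif}}_s(E).\tag{2.1}$$

*Communication.* An *exploration phase* draws $n\ge1$ with probability $2^{-n}$ and plays $n$ uniformly random actions. Its kernel is $R=\sum_{n\ge1}2^{-n}P^n$.

**Definition 2.2 (Communicating MDP).** $\mathcal M$ is *communicating* if there is $p>0$ such that $R(s,\cdot)\ge p\,\iota(\cdot)$ for all $s\in S$.

For a finite MDP whose states are all reachable from its initial state, this is the usual notion. The constant $p$ is never known to the learner.

We often use Lévy's conditional Borel–Cantelli lemma (Williams 1991).

**(BC)** If $(\mathcal F_n)$ is a filtration and $E_n\in\mathcal F_n$, then almost surely, infinitely many $E_n$ occur if and only if $\sum_n\Pr(E_n\mid\mathcal F_{n-1})=\infty$.

### 2.2 Function Approximation: Low-Rank Kernels

**Definition 2.3 (Feature Map).** A feature map is a Borel function $\phi:\mathbb R^k\times S\times A\to\mathbb R^d$ that is bounded in $(s,a)$ for each weight vector $w\in\mathbb R^k$. Its *model class* consists of the communicating MDPs over the given $S,A,\ell$ such that
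$$T(s,a)=\sum_{i=1}^d\phi_i(w,s,a)\,\mu_i$$
for some unknown $w$ and unknown finite signed measures $\mu_1,\dots,\mu_d$.

We write $\mu(X)=(\mu_1(X),\dots,\mu_d(X))$ and distinguish four types of features.

- *Linear:* $k=0$, so the features are known (Jin et al. 2020).
- *Soft state aggregation:* the features are linear, each $\phi(s,a)$ is a probability vector, and the $\mu_i$ are required to be probability measures. This includes all finite MDPs.
- *Analytic:* $w\mapsto\phi(w,s,a)$ is real-analytic for each $(s,a)$. This includes linear features and networks built from tanh, sigmoid and softmax units.
- *ReLU:* $\phi$ is computed from a fixed encoding of $(s,a)$ by a ReLU network with weights $w$.

### 2.3 Qualitative Objectives: Parity Automata

Every ω-regular language $L\subseteq\Sigma^\omega$ is recognized by a deterministic parity automaton $\mathcal A$. It has states $Q$, all reachable from the initial state $q_0$, a transition function $\delta$, and an integer priority on each transition $(q,l)\in Q\times\Sigma$.

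A *cycle* is the set of transitions of a nonempty closed walk. It is *accepting* if its highest priority is even, and *rejecting* otherwise. The transitions taken infinitely often on a word $g$ form a cycle $\operatorname{Inf}(g)$, and $g\in L$ exactly when this cycle is accepting. We call an accepting cycle *fragile* if it contains a rejecting cycle, and *solid* otherwise.

Let $L(q)$ be the language accepted from $q$. The language $L$ is an *absolute liveness* specification if $L\neq\emptyset$ and $\Sigma^*L\subseteq L$. In that case $L\subseteq L(q)$ for all $q$. It is a *fairness* specification if it is also closed under suffixes, and then $L(q)=L$ for all $q$. **Throughout, $L$ is an absolute liveness ω-regular specification.**

Running $\mathcal A$ on the trace gives *product states* $(s_t,q_t)$, where $q_{t+1}=\delta(q_t,\ell(s_t))$.

### 2.4 Learning in Continuing Tasks and Problem Statements

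Let $\operatorname{val}(\mathcal M)=\sup_\sigma\Pr^\sigma(\text{trace}\in L)$. A strategy is *optimal* if it attains this value. When the value is zero every strategy is optimal, so our positive proofs assume $\operatorname{val}(\mathcal M)>0$.

A *learner* knows $S,A,\ell,\mathcal A$ and $\phi$. It controls a single run and outputs strategies $\sigma_1,\sigma_2,\dots$. Each output is produced after finitely many steps and depends in a Borel way on the observations and a seed.

**Problem 1 (Learnability).** For which $L$ is there a learner such that, in every MDP of the model class, almost surely all but finitely many $\sigma_n$ are optimal?

**Problem 2 (Universal Strategies).** For which $L$ is there one strategy that is optimal in every MDP of the model class?

A universal strategy also solves Problem 1. We say that $L$ is learnable, or has a universal strategy, *for a type of features* if this holds for every feature map of that type.

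## 3 Specifications Suitable for Function Approximation

**Definition 3.1 (Patterns).** Let $x,y,z$ be nonempty finite words.

- $(y,z)$ is a *co-Büchi pattern* of $L$ if, for every sequence of blocks $w_i\in\{y,z\}$, the word $zw_1w_2\cdots$ is in $L$ exactly when $z$ is used finitely often.
- $(x,y,z)$ is a *Rabin pattern* of $L$ if, for every sequence of blocks $w_i\in\{x,y,z\}$, the word $zw_1w_2\cdots$ is in $L$ exactly when $z$ is used finitely often and $y$ infinitely often.

Dropping $x$ from a Rabin pattern gives a co-Büchi pattern. The words begin with $z$, and not with an arbitrary prefix, because a communicating environment can repeat whatever it produces at the start.

Call an infinite word *recurrent* if each of its prefixes occurs in it infinitely often.

**Lemma 3.2 (Anchoring).** The following are equivalent.

1. $L$ has a Rabin pattern.
2. There is a recurrent word $g\notin L$ such that $\operatorname{Inf}(g)$ contains a fragile cycle.
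3. There are a state $q$ and nonempty words $x,y,z$ labeling closed walks at $q$, whose highest priorities are increasing and respectively odd, even and odd, such that $L(\delta(q_0,z))=L(q)$.

The same holds for co-Büchi patterns, with "accepting" in place of "fragile" in (2) and with $x$ omitted from (3).

*Proof.* We treat Rabin patterns. For co-Büchi patterns, omit $x$ and the rejecting cycle $D$ throughout.

(3)⇒(1). The word $zw_1w_2\cdots$ is in $L$ exactly when $w_1w_2\cdots$ is accepted from $q$. The priorities give the required condition.

(1)⇒(2). Consider the graph on $Q$ whose edges read the blocks $x,y,z$. Let $B$ be a bottom strongly connected component reachable from $\delta(q_0,z)$. Choose a block word $g$ that starts with $z$, enters $B$, and then reads every finite block word infinitely often from every state of $B$. This word is recurrent and is not in $L$.

Let $B'\subseteq B$ be a bottom component for the $x$- and $y$-edges alone. The transitions on these edges of $B'$ form a cycle $C\subseteq\operatorname{Inf}(g)$. Some block word that starts with $z$, uses $z$ finitely often and uses $y$ infinitely often takes exactly the transitions of $C$ infinitely often. So $C$ is accepting. In the same way, a closed walk of $x$-edges in $B'$ gives a rejecting cycle $D\subseteq C$.

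(2)⇒(3). Let $D\subseteq C\subseteq I=\operatorname{Inf}(g)$, with $C$ accepting and $D,I$ rejecting. Choose a state $q$ on $D$, and let $x,y$ label closed walks at $q$ with transition sets $D,C$. It remains to find $z$.

Write $[u]$ for the map $Q\to Q$ induced by a word $u$. Choose positions $n_1<n_2<\cdots$ at which the run on $g$ is in $q$, such that each segment between them uses exactly the transitions of $I$. By Ramsey's theorem, we may assume that all segments $g[n_i,n_j)$ with $i<j$ induce the same map. Put $t=g[0,n_1)$ and $z=g[n_1,n_2)$. Then $z$ labels a closed walk at $q$ with transition set $I$.

Since $g$ is recurrent, some segment $g[n_1,n_j)$ has the form $utzv$. Hence $[z]=[utzv]$, and by iteration $[z]=[(ut)^mzv^m]$ for all $m\ge1$. Choose $m$ such that $[(ut)^m]$ is idempotent. Then
$$[(ut)^mz]=[(ut)^m(ut)^mzv^m]=[z].$$
Thus $[z]=[u'tz]$ for some word $u'$. Absolute liveness now gives
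$$L(\delta(q_0,z))\subseteq L(\delta(q_0,tz))\subseteq L(\delta(q_0,u'tz))=L(\delta(q_0,z)).$$
Since $\delta(q_0,tz)=q$, this proves (3). ∎

A language is a *recurrence* specification if it has a deterministic automaton with priorities in $\{1,2\}$. It is a *simple reactivity* specification if priorities in $\{0,1,2\}$ suffice (Manna and Pnueli 1990). The latter class contains all formulas $\bigwedge_i\mathsf{GF}\,a_i\to\bigwedge_j\mathsf{GF}\,b_j$.

**Corollary 3.3.** The presence of either pattern is decidable in time polynomial in the size of $\mathcal A$. Recurrence specifications have no co-Büchi pattern, and simple reactivity specifications have no Rabin pattern. For fairness specifications, both converses hold.

*Proof.* Language equivalence of states of a deterministic parity automaton is decidable in polynomial time. The words in condition (3) are found by searching $Q\times Q$ while recording the highest priority seen. The second claim follows from (3).

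For fairness specifications, the language equality in (3) is automatic. The converses are then classical. A language is a recurrence specification exactly when no rejecting cycle contains an accepting one (Landweber 1969). It is a simple reactivity specification exactly when no rejecting cycle contains a fragile one (Wagner 1979). ∎

**Example 3.4.** The converses fail for absolute liveness in general. Consider $\mathsf F(c\wedge\mathsf{XF}\,c)\vee(\mathsf F c\wedge\mathsf{FG}\,a\wedge\mathsf{GF}\,b)$. On words with exactly one $c$ it agrees with $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$, so it is not a simple reactivity specification. Yet it has no pattern. If $zy^\omega$ satisfies it, then $zy$ contains $c$, and so $(zy)^\omega$ satisfies it too.

## 4 RL without Assumptions on the Features

This section applies to every communicating MDP. A strategy *proceeds in rounds* if its run consists of consecutive rounds, each opening with two exploration phases. The rest of a round is arbitrary, and may be empty or infinite. A phase *covers* a cycle if the automaton takes all of its transitions during that phase.

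For every Borel $f:S\times Q\to[0,1]$, Definition 2.2 gives
$$\mathbb E\big[f(\text{product state after an exploration phase})\mid\text{past}\big]\ \ge\ p\int\min_q f(s,q)\,\iota(ds).\tag{4.1}$$

**Lemma 4.1 (Recurrent Traces).** Under a strategy that proceeds in rounds, almost surely the trace is recurrent if there are infinitely many rounds.

*Proof.* Let $\pi(u)$ be the probability that the trace begins with $u$ under $\mathrm{unif}$. By (2.1), almost surely every prefix $u$ of the trace has $\pi(u)>0$. In each round, the second phase begins by spelling $u$ with conditional probability at least $p\,2^{-|u|}\pi(u)$. Apply (BC) to each of the countably many $u$. ∎

**Lemma 4.2 (Accepting Cycles).** Suppose that $\operatorname{val}(\mathcal M)>0$. There are a strategy $\tau$ and a Borel set $B$ with $\iota(B)>0$ such that the following holds. For every $(s,q)\in B\times Q$ there is an accepting cycle $C$ such that, starting from $(s,q)$,

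1. under $\tau$, with positive probability, the transitions taken infinitely often are exactly those of $C$; and
2. an exploration phase covers $C$ with positive probability.

*Proof.* Choose $\tau$ with positive satisfaction probability, and let $B=\{s:\Pr^\tau_s(\text{trace}\in L)>0\}$. Claim (1) holds because $L\subseteq L(q)$ and there are finitely many cycles. Claim (2) follows from (1) and (2.1). ∎

**Theorem 4.3 (Exploration Suffices).** If $L$ has no co-Büchi pattern, then $\mathrm{unif}$ is optimal in every communicating MDP.

*Proof.* View $\mathrm{unif}$ as infinitely many rounds of two phases each. Let $f(s,q)$ be the probability that a phase started at $(s,q)$ covers an accepting cycle. By Lemma 4.2, the right side of (4.1) is positive. By (BC), almost surely some accepting cycle is covered infinitely often. The trace is recurrent by Lemma 4.1, so it belongs to $L$ by Lemma 3.2. ∎

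## 5 RL with Linear and Analytic Features

Fix an analytic feature map. The next strategy lets exploration take care of fragile cycles, and repeatedly tries to stay inside a solid cycle forever.

*Strategy Construction.* For a state-action pair $\alpha$, let $g_\alpha(w,\theta)=\langle\phi(w,\alpha),\theta\rangle$. For an integer $m\ge1$ and a finite set $H$ of pairs, define
$$\operatorname{cl}_m(H)=\big\{\alpha:\ g_\alpha\text{ vanishes at every common zero of }(g_\beta)_{\beta\in H}\text{ in }[-m,m]^{k+d}\big\}.$$
For linear features, $\alpha\in\operatorname{cl}_m(H)$ just means that $\phi(\alpha)$ lies in the span of $\phi(H)$. In general, membership is a Borel condition. Indeed, by compactness it fails exactly when, for some rational $\eta>0$, the function $\sum_{\beta\in H}|g_\beta|+\max(0,\eta-|g_\alpha|)$ has infimum zero over the rational points of the cube.

An *attempt* chooses a solid cycle $C$ uniformly at random, and is empty if there is none. It draws $m$ with probability $2^{-m}$ and creates an empty list $H_{q'}$ for each $q'\in Q$. At a product state $(s,q)$, with $q'=\delta(q,\ell(s))$, it acts as follows.

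1. If $(q,\ell(s))\notin C$, the attempt ends.
2. Otherwise, if some action $a$ has $(s,a)\in\operatorname{cl}_m(H_{q'})$, it plays the first such action.
3. Otherwise it makes a *guess*: it plays a uniformly random action $a$ and adds $(s,a)$ to $H_{q'}$.

The *closure strategy* repeats rounds that consist of two exploration phases and one attempt.

**Lemma 5.1 (Finitely Many Guesses).** Every attempt makes finitely many guesses. With linear features it makes at most $d|Q|$.

*Proof.* The ring of germs of real-analytic functions along a compact cube is Noetherian (Frisch 1967). When $\alpha$ is added to a list $H$, the function $g_\alpha$ is nonzero at a common zero of $(g_\beta)_{\beta\in H}$ in the cube. It therefore lies outside the ideal that they generate. Each addition strictly enlarges this ideal, so each list stays finite. With linear features, each addition raises the dimension of a subspace of $\mathbb R^d$. ∎

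**Lemma 5.2 (Safe Region).** For each MDP of the model class and each cycle $C$, there is a Borel set $W_C\subseteq S\times Q$ with two properties.

1. If $(s,q)\in W_C$, then $(q,\ell(s))\in C$, and some action keeps the next product state in $W_C$ almost surely.
2. Suppose that, from some product state, a strategy has positive probability of eventually using only transitions of $C$. Then an exploration phase from that state ends in $W_C$ with positive probability.

*Proof.* Put $V_0=1$ and
$$V_{n+1}(s,q)=\mathbf 1[(q,\ell(s))\in C]\ \max_a\int V_n\big(s',\delta(q,\ell(s))\big)\,T(s,a)(ds').$$
Then $V_n$ bounds the probability of staying in $C$ for $n$ steps under any strategy. The sequence decreases to a Borel function $V$. Since $A$ is finite, $V$ satisfies the same equation. Thus $W_C=\{V=1\}$ has property (1).

For (2), choose $n$ such that the event $E$ of staying in $C$ from time $n$ on has positive probability. Let $\mathcal F_t$ be the history up to time $t$. For $t\ge n$ we have $V(s_t,q_t)\ge\Pr(E\mid\mathcal F_t)$. By Lévy's zero-one law, $V(s_t,q_t)\to1$ almost surely on $E$.

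Every $T(s,a)$ is bounded above by the finite measure $\nu=\sum_i\big(\sup_\alpha|\phi_i(w,\alpha)|\big)\,|\mu_i|$. Hence, for all $t\ge1$,
$$\Pr\big(1-\eta<V(s_t,q_t)<1\big)\le\sum_q\nu\{s:1-\eta<V(s,q)<1\}.$$
The right side does not depend on $t$ and tends to zero with $\eta$. Fix $\eta>0$ that makes it smaller than $\Pr(E)/2$. For large $t$, the event $V(s_t,q_t)>1-\eta$ has probability above $\Pr(E)/2$. So $(s_t,q_t)\in W_C$ with positive probability, and (2.1) completes the proof. ∎

**Lemma 5.3 (Successful Attempts).** If $C$ is solid, an attempt started in $W_C$ lasts forever with positive probability.

*Proof.* Let $X_{q'}=\{s':(s',q')\notin W_C\}$, and let $w$ be the true weight vector. Then
$$T(\alpha)(X_{q'})=g_\alpha\big(w,\mu(X_{q'})\big).$$
With positive probability, the attempt chooses $C$ and an $m$ for which the cube contains all the points $(w,\mu(X_{q'}))$. Condition on this choice.

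Call a guess $\alpha$ for the list $H_{q'}$ *correct* if $T(\alpha)(X_{q'})=0$. As long as all guesses are correct, $(w,\mu(X_{q'}))$ is a common zero of the functions in that list. Every action played in step 2 then also has probability zero of leaving $W_C$. By Lemma 5.2(1), the attempt does not end in $W_C$, and a correct guess is always available there.

Consider the ideal attempt that always makes the first correct guess. Almost surely it lasts forever, and by Lemma 5.1 it makes a finite number $N$ of guesses. Drive the real and ideal attempts with the same transition noise, and draw the real guesses from an independent uniform sequence. The two attempts coincide if their first $N$ guesses agree. This has probability $\mathbb E[|A|^{-N}]>0$. ∎

**Theorem 5.4 (Universality of the Closure Strategy).** If $L$ has no Rabin pattern, the closure strategy is optimal in every MDP of the model class.

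*Proof.* Consider an exploration phase started at $(s,q)$ and followed by an attempt. Let $f(s,q)$ be the probability that the phase covers a fragile cycle or the attempt lasts forever.

Take $(s,q)\in B\times Q$ and $C$ as in Lemma 4.2. If $C$ is fragile, then $f(s,q)>0$ by that lemma. If $C$ is solid, then $f(s,q)>0$ by Lemmas 5.2(2) and 5.3. So the right side of (4.1) is positive. There are two cases.

1. Some attempt lasts forever. The transitions taken infinitely often then form a cycle inside a solid cycle, so the trace is in $L$.
2. There are infinitely many rounds. By (BC), almost surely some fragile cycle is covered infinitely often. The trace is recurrent by Lemma 4.1, so it is in $L$ by Lemma 3.2. ∎

**Remark 5.5.** With linear features, the strategy stores at most $d|Q|$ vectors and performs only tests of linear dependence. An attempt that starts in $W_C$ and selects $C$ succeeds with probability at least $|A|^{-d|Q|}$, whatever the transition probabilities. For general analytic features, we do not claim that the closure test is computable.

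## 6 RL with Soft State Aggregation

We now allow Rabin patterns. The agent may then have to take infinitely many risks. Nonnegative features let it control their sum without knowing the $\mu_i$.

*Normalization.* Let $\rho=\iota R$, and let $\lambda$ be the law of $(s,a)$ when $s\sim\rho$ and $a$ is uniform. Let $U$ be the smallest linear subspace that contains $\phi(s,a)$ for $\lambda$-almost every pair. We have $p\iota\le\rho$ and $\rho P\le2\rho$. By (2.1), from any initial law absolutely continuous with respect to $\rho$, every strategy almost surely plays only pairs with features in $U$.

Let $b_1,\dots,b_D$ be the vertices of the polytope of probability vectors in $U$. Replace the $\mu_i$ by the probability measures $\mu'_i=\langle b_i,\mu\rangle$. Replace each $\phi(s,a)\in U$ by its convex coordinates $\phi'(s,a)$ of least norm with respect to these vertices, and give $\phi'$ a fixed value elsewhere. The kernel is unchanged on pairs with features in $U$. Moreover,
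$$\mu'_i\ll\rho\ \text{ for all } i,\qquad \iota\ll\rho\ll\textstyle\sum_i\mu'_i.\tag{6.1}$$
For the first claim, $\rho(X)=0$ implies $\rho P(X)=0$, so $\mu(X)$ is orthogonal to $U$. For the second, every state after the first is drawn from a mixture of the $\mu'_i$. The learner will identify $U$ in Lemma 6.4.

*Modes.* A step from the product state $v=(s,q)$ under action $a$ can be generated in two stages. First draw a hidden *mode* $j=(i,q')$ from $J=\{1,\dots,D\}\times Q$ with probability
$$\psi(v,a)(i,q')=\phi'_i(s,a)\,\mathbf 1[q'=\delta(q,\ell(s))].$$
Then draw the next product state $(s',q')$ with $s'\sim\mu'_i$. We write $\nu_j$ for the law of this product state.

For $Y\subseteq J$, let $C(Y)$ be the set of transitions $(q,l)$ such that $\mu'_i(\ell^{-1}(l))>0$ for some $(i,q)\in Y$. Suppose that $Y$ is the set of modes drawn infinitely often. By (BC), $C(Y)$ is then almost surely the set of transitions taken infinitely often.

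**Definition 6.1 (Good Set).** A nonempty set $Y\subseteq J$ is *good* if it satisfies the following conditions.

- **(G1)** The highest priority in $C(Y)$ is even.
- **(G2)** Some nonempty path leads from a mode $(i,q_0)$ to $Y$. Here $j\to j'$ is an edge if $\nu_j\{v:\exists a\ \psi(v,a)(j')>0\}>0$.
- **(G3)** For each $j\in Y$, $\nu_j$-almost every $v$ has an action $a$ with $\psi(v,a)(J\setminus Y)=0$.
- **(G4)** For every nonempty $Y'\subsetneq Y$ and every $\varepsilon>0$, some $j\in Y'$ satisfies
$$\nu_j\big\{v:\exists a\ \ \psi(v,a)(J\setminus Y)<\varepsilon\,\psi(v,a)(Y\setminus Y')\big\}>0.$$

Condition (G4) says that the agent can get from any part of $Y$ to the rest, at a risk that is arbitrarily small relative to its progress.

**Lemma 6.2 (Existence of a Good Set).** If $\operatorname{val}(\mathcal M)>0$, then there is a good set.

*Proof.* Choose a strategy and a set $Y$ such that the following event $E$ has positive probability: the trace is in $L$, and $Y$ is the set of modes drawn infinitely often. Then (G1) holds. By (6.1), the first mode is almost surely a successor of some $(i,q_0)$. Each later mode is almost surely a successor of the previous one. This gives (G2).

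Suppose that (G3) fails at $j$. After each draw of $j$, the next mode is outside $Y$ with probability at least $\int\min_a\psi(v,a)(J\setminus Y)\,\nu_j(dv)>0$. By (BC), this contradicts $\Pr(E)>0$.

Suppose that (G4) fails for $Y'$ and $\varepsilon$. Write $\psi_t=\psi(v_t,a_t)$. Whenever the previous mode is in $Y'$, almost surely
$$\psi_t(Y\setminus Y')\le\psi_t(J\setminus Y)/\varepsilon.$$
On $E$, the right side is summable by (BC). By (BC) again, the run passes from $Y'$ to $Y\setminus Y'$ only finitely often. But on $E$ it visits both sets infinitely often and eventually stays in $Y$, a contradiction. ∎

*Strategy Construction.* Put $\kappa=1/(4|J|)$. A *budgeted attempt* for $Y$ keeps a counter $N(j)$ for each $j\in Y$, initially $1$. An action $a$ is *affordable* at $v$ if
$$\psi(v,a)(J\setminus Y)\ \le\ \kappa\sum_{j\in Y}\frac{\psi(v,a)(j)}{N(j)^2}.$$
The attempt plays a uniformly random affordable action and adds $\psi(v,a)(j)$ to each $N(j)$. It ends if no action is affordable. It never needs to observe a mode.

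The strategy $\sigma_Y$ repeats the following round. It plays two exploration phases, resets its own copy of $\mathcal A$ to $q_0$, plays a third phase, and starts a budgeted attempt. Resetting the automaton while leaving the environment alone is the device of Kazemi et al. (2026).

**Lemma 6.3 (Optimality of Budgeting).** If $Y$ is good, then $\sigma_Y$ satisfies $L$ almost surely.

*Proof.* We bound the risk, show that some attempt lasts forever, and then show that this attempt is accepting.

1. Consider a counter with increments $c_t\le1\le N_t$. Then $N_{t+1}\le2N_t$, so
$$c_t/N_t^2\le2(1/N_t-1/N_{t+1}).$$
Summing over time and over the counters, every attempt satisfies
$$\sum_t\psi_t(J\setminus Y)\le2\kappa|J|=\tfrac12.\tag{6.2}$$

2. Start an attempt from $\nu_j$ with $j\in Y$. By (6.2), all its modes lie in $Y$ with probability at least $1/2$. In that case (G3) supplies an affordable action at every step, so the attempt lasts forever.

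   After the first two phases of a round, the conditional law of the state is at least $p\rho$. Let $\rho'$ be the law of the product state after one phase started from $\rho$ and $q_0$. By (6.1) and induction along the path in (G2), we have $\nu_j\ll\rho'$ for some $j\in Y$. Each round therefore lasts forever with conditional probability bounded away from zero. Almost surely, one of them does.

3. Let $Y'$ be the set of modes drawn infinitely often in the endless attempt. By (6.2) and (BC), $\emptyset\ne Y'\subseteq Y$. By (BC), the counters of $Y\setminus Y'$ stay bounded.

   Suppose that $Y'\ne Y$ with positive probability. We can then fix the set $Y'$ and an integer bound $K$ on those counters on an event of positive probability. Apply (G4) with $\varepsilon=\kappa/K^2$. It gives $j\in Y'$ and a set $X$ with $\nu_j(X)>0$, on which we select a witnessing action $a(v)$. This action is affordable while the counters of $Y\setminus Y'$ are at most $K$. During that time, each draw of $j$ is followed by a mode in $Y\setminus Y'$ with probability at least
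$$|A|^{-1}\int_X\psi(v,a(v))(Y\setminus Y')\,\nu_j(dv)>0.$$
By (BC), $Y\setminus Y'$ is visited infinitely often on our event, a contradiction.

Hence $Y'=Y$ almost surely. By (G1), the trace from the last reset on is in $L$. By absolute liveness, so is the whole trace. ∎

It remains to find a good set from data. Each condition in Definition 6.1 asks only whether certain sets have positive measure.

**Lemma 6.4 (Positivity Tests).** From one run of $\mathrm{unif}$, a learner can identify $U$ after finitely many steps, almost surely. Given Borel sets $X_1,X_2,\dots$, which may depend on $U$, it can also declare at each time $n$ some pairs $(i,r)$ to be positive. Almost surely,

1. from some time on, every declared pair has $\mu'_i(X_r)>0$; and
2. each pair with $\mu'_i(X_r)>0$ is declared at all sufficiently large times.

*Proof.* Use the original features $\phi_t=\phi(s_t,a_t)$, and put $G_n=\sum_{t<n}\phi_t\phi_t^\top$. Split the run into blocks of two exploration phases. The blocks have independent lengths with mean $4$. The first pair after a block has conditional law at least $p\lambda$, given the past before that block.

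The matrix $\mathbb E_\lambda[\phi\phi^\top]$ is positive definite on $U$. By the strong law for bounded martingale differences, the least eigenvalue of $G_n$ on $U$ is eventually at least $cn$ for some $c>0$. In particular, the range of $G_n$ eventually equals $U$. The learner uses this range in place of $U$.

Put $h_n(X)=\sum_{t<n}\phi_t\mathbf 1[s_{t+1}\in X]$. Then $h_n(X)-G_n\mu(X)$ is a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\|h_n(X_r)-G_n\mu(X_r)\|\le n^{2/3}\quad\text{for all }r\le n.$$
Let $G_n^+$ be the pseudoinverse. Since $b_i\in U$, the estimate $b_i^\top G_n^+h_n(X_r)$ differs from $\mu'_i(X_r)$ by $O(n^{-1/3})$, uniformly in $r\le n$. Declare $(i,r)$ when $r\le n$ and this estimate exceeds $n^{-1/4}$. Both claims follow. ∎

**Theorem 6.5 (Convergence under Soft State Aggregation).** Every absolute liveness ω-regular specification is learnable for soft state aggregation.

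*Proof.* Apply Lemma 6.4 to the countably many subsets of $S$ that occur in (G1)–(G4), with $\varepsilon$ ranging over $1,\frac12,\frac13,\dots$. At time $n$, evaluate these conditions by treating exactly the declared pairs as positive.

Give a nonempty set $Y$ score zero if one of (G1)–(G3) fails. Otherwise its score is the largest $m\le n$ for which (G4) holds with $\varepsilon=1/m$, or zero if there is none. Output $\sigma_Y$ for a set $Y$ of highest score.

Conditions (G1)–(G3) involve finitely many sets, so they are eventually evaluated correctly. The score of a good set tends to infinity by Lemma 6.4(2). If $Y$ violates (G4) for some $\varepsilon$, it does so for all smaller ones, so its score stays bounded by Lemma 6.4(1). A good set exists by Lemma 6.2. Hence eventually only good sets are selected, and Lemma 6.3 applies. ∎

## 7 Limits of Learning

*MDP Construction.* Given a Rabin pattern $(x,y,z)$ and a risk function $r:[0,1]\to[0,1]$, we define an MDP $\mathcal M[r]$. A state consists of a position in one of the three words and a *context* $\xi\in[0,1]$. Its label is the letter at that position. The context is drawn afresh, uniformly, at every step. The run starts at the first position of $z$.

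Inside a word, every action advances by one position. At the last position there are two choices.

- The action *wait* moves to the start of $x$.
- The action *try* performs a *trial*. With probability $r(\xi)$ the trial *fails* and moves to the start of $z$. Otherwise it moves to the start of $y$.

The trace is in $L$ exactly when there are infinitely many trials and finitely many failures. If $\int r>0$, the MDP is communicating, since from any state the agent can wait, try and fail within a bounded number of steps. We use two families of MDPs, each with a parameter $\theta\in[0,1]$.

*The quadratic family* is $\mathcal M[r_\theta]$ with $r_\theta(\xi)=(\xi-\theta)^2$. It is linear in features that do not depend on $\theta$: indicators of position and action, together with $1,\xi,\xi^2$ at trials. Its value is one, because the agent can delay its $n$-th trial until $r_\theta(\xi)\le2^{-n}$. For $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$ the three words are single letters, and four features suffice.

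*The ReLU family* needs only a co-Büchi pattern $(y,z)$. There is no waiting. The two actions $a\in\{+1,-1\}$ are both trials, with failure probability $\max(0,a(\xi-\theta))$. The features are the position indicators and this one ReLU unit, whose input is zero at inner positions. A uniformly random trial in a fresh context fails with probability at least $1/8$, so the MDP is communicating. Its value is one, because one of the actions always has risk zero.

**Theorem 7.1 (Impossibility of Learning).** Fix either family and any learner. The learner may in addition sample $T(s,a)$ at pairs of its choice. For all but countably many $\theta$, almost surely every strategy that it outputs has satisfaction probability zero.

*Proof.* Fix $n$. Consider the experiment that runs the learner until it outputs $\sigma_n$, and then deploys $\sigma_n$ from $\iota$. Let $\omega$ collect all seeds and context draws, using a separate stream for the contexts at last positions during deployment. The law of $\omega$ does not depend on $\theta$. Number all trials of the experiment consecutively.

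Fix a finite set $F$ of trial numbers, and suppose that exactly these trials fail. Then $\omega$ determines the whole experiment, independently of $\theta$. Let $r_{\theta,i}$ be the failure probability, under $\theta$, of its $i$-th trial. Let $B_{\theta,F}$ be the set of $\omega$ for which the deployment has infinitely many trials and $\sum_i r_{\theta,i}<\infty$.

Given $\omega$, the probability that the failures are exactly $F$ is at most $\prod_{i\notin F}(1-r_{\theta,i})$. This product is zero when the sum diverges. Hence the probability that the deployed trace is in $L$ is at most $\sum_F\Pr(B_{\theta,F})$.

We claim that $B_{\theta,F}\cap B_{\theta',F}$ is null whenever $\theta<\theta'$.

- In the quadratic family, every trial has $r_{\theta,i}+r_{\theta',i}\ge(\theta'-\theta)^2/2$.
- In the ReLU family, almost surely infinitely many trials have a context in the middle third of $[\theta,\theta']$. There, either action gives $r_{\theta,i}+r_{\theta',i}\ge(\theta'-\theta)/3$.

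So for each $n$ and $F$, only countably many sets $B_{\theta,F}$ have positive probability. Discard these parameters for all $n$ and $F$. For every remaining $\theta$, each $\sigma_n$ has expected satisfaction probability zero. ∎

Under soft state aggregation, Rabin patterns do not prevent learning. They do prevent the learner from always being correct on its own run.

**Theorem 7.2 (Impossibility of Universal Strategies).** If $L$ has a Rabin pattern, then it has no universal strategy for soft state aggregation.

*Proof.* Take two copies of $\mathcal M[r]$ with $r(\xi)=\xi$, called rooms. In room $i$, draw the contexts from an unknown law $\chi_i$ on $\{\frac12,\frac14,\dots\}$. At last positions, add an action *switch* that moves to the start of $z$ in the other room. The run starts in room 1.

These MDPs are communicating. They share one soft state aggregation, whose feature vector is the law of the next room and position. The value is one if some $\chi_i$ has infinite support. Suppose that $\sigma$ is universal.

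First, let both supports be finite. We claim that $\sigma$ almost surely produces infinitely many blocks $z$. Otherwise there are a time $n$ and a room such that, with positive probability, the run stays in that room from time $n$ on and begins no further $z$. Risks in that room are bounded below, so on this event there are almost surely only finitely many trials, and the trace is rejected.

Replace the law of the other room by its average with a law of infinite support. The event involves at most $n$ draws in the other room, so it keeps at least a fraction $2^{-n}$ of its probability. The trace is still rejected on it, although the value is now one. This contradiction proves the claim.

Now fix $\chi_2$ with finite support, and define laws $\chi^{(n)}$ for room 1, starting from the point mass at $\frac12$. By the claim, there is $t_n$ such that under $\chi^{(n)}$ at least $n$ blocks $z$ begin within the first $t_n$ states, with probability at least $3/4$. Obtain $\chi^{(n+1)}$ from $\chi^{(n)}$ by mixing in the point $2^{-n-1}$ with weight $2^{-n-2}/\max_{i\le n}t_i$.

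The limit $\chi_1$ has infinite support and is within total variation distance $1/(4t_n)$ of $\chi^{(n)}$. Under $\chi_1$, for every $n$, at least $n$ blocks $z$ therefore occur with probability at least $1/2$. So $\sigma$ fails with probability at least $1/2$ in an MDP of value one. ∎

A *finite-memory* strategy chooses its action and its next memory state, possibly at random, from the current MDP state and one of finitely many memory states. Positional strategies on the product with a finite reward machine that reads labels induce strategies of this kind.

**Proposition 7.3 (No Reward Translation).** If $L$ has a Rabin pattern, there is a communicating soft state aggregation MDP of value one in which every finite-memory strategy has satisfaction probability zero.

*Proof.* Take $\mathcal M[r]$ with $r(\xi)=\xi$. Just before the context of a last position is drawn, the conditional probabilities of a trial and of a failure depend only on the position and the memory state. The second is positive whenever the first is, since $r>0$ almost everywhere. There are finitely many cases, so the second is at least a fixed positive multiple of the first. By (BC), infinitely many trials entail infinitely many failures. ∎

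In particular, no choice of rewards or reset penalty extends the translation of Kazemi et al. to this MDP.

**Theorem 7.4 (Classification).** Let $L$ be an absolute liveness ω-regular specification.

1. For soft state aggregation, $L$ is always learnable. It has a universal strategy if and only if it has no Rabin pattern.
2. For linear features, and likewise for analytic features, learnability and the existence of a universal strategy are each equivalent to the absence of a Rabin pattern.
3. For ReLU features, and likewise for the class of all communicating MDPs, they are each equivalent to the absence of a co-Büchi pattern.

If $L$ is a fairness specification, the pattern condition in (1) and (2) is simple reactivity, and the one in (3) is recurrence.

*Proof.* For (1), combine Theorems 6.5, 5.4 and 7.2. For (2), use Theorem 5.4 and the quadratic family in Theorem 7.1. For (3), use Theorem 4.3 and the ReLU family. The last statement is Corollary 3.3. ∎

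## 8 Related Work

*RL for ω-Regular Specifications in Finite MDPs.* Yang et al. (2022) showed that only finitary LTL objectives are PAC-learnable. Alur et al. (2022) asked about learning in the limit, and Le et al. (2024) established it for all ω-regular objectives. Palasamudram et al. (2026) obtain eventual exact optimality for reachability. Kazemi et al. (2026) treat the reset-free setting that we adopt. Křetínský et al. (2018) satisfy a parity objective on the learner's own run, given the support of the MDP and a bound on its least transition probability. All of these positive results assume a finite state space.

*Continuous State Spaces and Function Approximation.* Lavaei et al. (2020) give guarantees for finite-horizon specifications through discretization. Kazemi and Soudjani (2020) approximate Büchi objectives by reachability, under a boundedness assumption on the number of accepting visits. They also show that their convergence guarantee can fail without it. Theorem 7.1 concerns all learners, and not one reduction. Hashimoto et al. (2026) study finite-horizon safety in linear MDPs. Our model classes come from the literature on numerical rewards (Singh et al. 1995; Jin et al. 2020; Agarwal et al. 2020).

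*Strategy Complexity.* The closest structural result is due to Kiefer et al. (2017). In known, finitely branching countable MDPs, optimal strategies for priorities $\{0,1,2\}$ can be chosen positional when they exist, whereas priorities $\{1,2,3\}$ may need infinite memory. Our trials adapt their use of summable risks, and Proposition 7.3 is a low-rank version of their example. Memory alone does not explain our classification. Theorem 6.5 succeeds where infinite memory is needed, while the ReLU family is unlearnable despite having positional optimal strategies.

*Sources of Techniques.* Condition (3) of Lemma 3.2 adds a requirement on the initial state to the chains of Wagner (1979) and the flowers of Niwiński and Walukiewicz (1998). The lists in Section 5 resemble the closure algorithm of Helmbold et al. (1990), with guesses in place of labeled examples. Stephan and Ventsov (2001) connected Noetherian rings with learning in the limit. The ratio in (G4) is modeled on limit-sure reachability (de Alfaro et al. 2007). The ReLU family reflects the known impossibility of learning real thresholds with finitely many mistakes (see Bousquet et al. 2021).

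## 9 Conclusion

We determined which absolute liveness ω-regular specifications remain learnable in continuing tasks under four types of function approximation. Soft state aggregation preserves all of them, though not through finite reward machines. Linear and analytic features preserve exactly those without a Rabin pattern, and for these the agent can satisfy the specification on the run on which it learns. ReLU features preserve only those that random exploration already satisfies.

Two questions remain open. The success bound in Remark 5.5 is exponentially small in $d|Q|$, and we do not know whether polynomially many attempts from the safe region can suffice. We have also not classified the lexicographic problem, in which a mean payoff is maximized subject to the specification.
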